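# Hardness Weighted Sampling Trains Distributionally Robust Deep ReLU Networks in Time Linear in the Robustness Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A model used in a safety-critical setting has to perform well on its hardest examples, which is the aim of Distributionally Robust Optimization (DRO). Stochastic Gradient Descent (SGD) with hardness weighted sampling addresses DRO by drawing examples from a softmax of stale losses, with robustness parameter $\beta$. Its known guarantee for over-parameterized deep ReLU networks gives a stationary point after a number of iterations exponential in $\beta$. That guarantee excludes the cross entropy, importance sampling and momentum.

We prove that the same algorithm, with all three, finds an $\epsilon$-global minimizer in $\tilde O(\Gamma(n/b+\beta+1/\epsilon))$ iterations. Here $n$ is the number of examples, $b$ is the batch size, and $\Gamma$ measures the separability of the data. The learning rate does not depend on $\beta$, and a Dice loss may be added. At constant margin, all three terms are necessary, and uniform sampling at the same learning rate can be slower by a factor $\tilde\Omega(n)$. For arbitrary bounded smooth losses, we reduce the dependence on the smallest sampling probability $\alpha$ from $\alpha^{-3}$ to $\alpha^{-1}$, and show that this exponent is optimal.

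## 1 Introduction

A deep network with a small average loss may still fail on rare subsets of its data (Oakden-Rayner et al., 2020). DRO responds by minimizing the loss under an adversarial reweighting of the training set. A parameter $\beta$ interpolates between Empirical Risk Minimization (ERM), as $\beta\to0$, and minimization of the largest loss, as $\beta\to\infty$.

Fidon et al. (2022) introduced *hardness weighted sampling* to solve this problem at the cost per iteration of SGD. Their algorithm stores the last loss observed for each example and samples from a softmax of these stale values. Their main theorem states that, on a wide deep ReLU network with a bounded smooth loss, it reaches an approximately stationary point.

The number of iterations in that theorem is proportional to $\alpha^{-3}$, where $\alpha$ is the smallest sampling probability that can occur. For losses in $[0,1]$, $\alpha$ can be of order $e^{-\beta}/n$, and their segmentation experiments use $\beta=100$. For the cross entropy, which is unbounded, $\alpha=0$. The experiments also use importance sampling and momentum, for which convergence was left open.

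The difficulty is that a stale value decides when it is itself refreshed. An example that once looked easy may be ignored while its true loss grows. The earlier proof therefore takes steps so small that every stale value remains accurate.

In this work, we allow the stale values to be inaccurate. If a large stale value is correct, drawing that example makes progress. If it is incorrect, drawing the example corrects it. If no stale value is large, sampling is close to uniform and the ignored examples are soon found. We bound the time spent in each situation, and obtain global convergence in time linear in $\beta$ together with a stopping rule that needs no additional forward pass. We then treat general losses and prove lower bounds.

### 1.1 Main Mathematical Notations

- The training set is $\{(x_i,y_i)\}_{i=1}^n$, with $\|x_i\|=1$. Norms are Euclidean for vectors and parameters, and spectral for Jacobians.
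- $h_i(\theta)\in\mathbb R^d$ is the output on $x_i$, and $J_i(\theta)$ is its Jacobian as computed by backpropagation.
- $\mathcal L_i:\mathbb R^d\to\mathbb R$ is the loss of example $i$. It is $C^1$, with $\ell_i^*=\inf\mathcal L_i>-\infty$. We write $\ell(\theta)=(\mathcal L_i(h_i(\theta)))_{i=1}^n$.
- $\alpha$ is the infimum of the entries of $\mathrm{softmax}(\beta\ell)$ over all $\ell$ with $\inf\mathcal L_i\le\ell_i\le\sup\mathcal L_i$. This is the $\alpha$ of Fidon et al. when the network can produce arbitrary outputs on the training inputs.
- $q=\mathrm{softmax}(\beta\ell^*)$ and $\alpha_*=\min_iq_i\ge\alpha$. When the losses have a common infimum, $\alpha_*=1/n$ for every $\beta$.
- $\epsilon\in(0,1)$ is the accuracy and $\pi\in(0,1/4)$ is a failure probability.
- $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors. Momentum, clipping bounds and regularity constants of the loss are treated as constants. The dependence on them is polynomial.

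## 2 Related Works

The convergence theory of wide deep ReLU networks under ERM was developed by Allen-Zhu et al. (2019) and sharpened by Zou and Gu (2019). Under a margin condition, polylogarithmic width suffices for the logistic loss (Ji and Telgarsky, 2020; Chen et al., 2021). Our Lemma 4 adapts the comparator argument of these last two works and of Cao and Gu (2019). In particular, the observation that a constant linearization error can be tolerated is due to Chen et al. A small mean loss does imply a small robust loss, but the conversion can cost a factor $n$. Theorem 4 shows that uniform sampling pays this factor.

Zhai et al. (2023) study dynamic reweighting of wide networks with smooth activations. They use full gradients, and their convergence theorem for the squared loss assumes that the weights have positive limits.

Other algorithms for DRO include large-batch methods (Levy et al., 2020), compositional methods (Qi et al., 2021), and a relaxation of the objective designed to avoid exponential constants (Gladin et al., 2026). Their guarantees need convexity or smoothness in the parameters, which deep ReLU networks lack. Mehta et al. (2024) keep a table of stale losses for convex problems, but refresh it at uniformly drawn indices.

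Shalev-Shwartz and Wexler (2016) showed that adaptive sampling can outperform SGD on the maximal loss. They couple a bandit sampler to an online learner with mistake bound $C$, and obtain an ensemble of accuracy $\epsilon$ in $\tilde O((n+C)/\epsilon)$ rounds. With $\beta=\log(n)/\epsilon$, our bound is $\tilde O(\Gamma(n+1/\epsilon))$ for a single network. Ours is smaller at constant margin, and theirs at constant accuracy. Das et al. (2024) analyse selection by approximate losses for smooth convex ERM.

The harm done by outdated priorities has been observed in reinforcement learning (Pan et al., 2022), where one remedy is to sample by age as well (Jiang et al., 2021). In contrast, we leave the sampler unchanged. We know of no earlier bound for it that is polynomial in $\beta$.

## 3 Methods

### 3.1 Background: Deep Learning with Distributionally Robust Optimization

With a Kullback-Leibler penalty, the robust loss is
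$$F(\theta)=\max_{p}\Big\{\langle p,\ell(\theta)\rangle-\tfrac1\beta D_{\rm KL}\big(p\,\|\,\tfrac1n\mathbf 1\big)\Big\}=R(\ell(\theta)),\qquad R(\ell)=\frac1\beta\log\Big(\frac1n\sum_ie^{\beta\ell_i}\Big),$$
where $p$ ranges over probability vectors. The maximizer is $\bar p=\mathrm{softmax}(\beta\ell(\theta))$, and $\nabla F=\sum_i\bar p_iJ_i^\top\nabla\mathcal L_i(h_i)$. The number $F_*=R(\ell^*)$ is a lower bound on $F$.

We use the network of Allen-Zhu et al. (2019) and Fidon et al. (2022),
$$h(x;\theta)=W_{L+1}\,\mathrm{ReLU}\big(W_L\cdots\mathrm{ReLU}(W_1\,\mathrm{ReLU}(W_0x))\big),$$
with hidden width $m$. The initial entries are independent, with law $\mathcal N(0,2/m)$ in $W_0,\dots,W_L$ and $\mathcal N(0,1/d)$ in $W_{L+1}$. As in their proofs, the trained parameters are $\theta=(W_1,\dots,W_L)$. The scale of the Jacobians is $G=C_0\sqrt{Lm/d}$, for an absolute constant $C_0\ge2$ fixed in Lemma 1.

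We use either of two standard conditions on the data.

**Definition 1 (Separation).** The inputs are $\delta$-separated if $\|x_i-x_j\|\ge\delta$ for $i\ne j$. Following Allen-Zhu et al., this includes the normalization that their last coordinate is $1/\sqrt2$ and that $\delta\le O(1/L)$.

**Definition 2 (Margin).** Classification data have margin $\gamma\in(0,1]$ at $\theta_0$ if some unit vector $U$ satisfies $(J_i(\theta_0)U)_{y_i}-(J_i(\theta_0)U)_k\ge\gamma G$ for all $i$ and all $k\ne y_i$.

**Example 1 (Cross entropy and Dice loss).** Consider $V$ voxels and $K$ classes, so that $d=VK$. Classification is the case $V=1$. For logits $z_v\in\mathbb R^K$ and one-hot labels $y_v$, let $s_v=\mathrm{softmax}(z_v)$ and
$$\mathrm{CE}=-\frac1V\sum_{v,k}y_{vk}\log s_{vk},\qquad \Phi=1-\frac1K\sum_k\frac{2\sum_vs_{vk}y_{vk}+\varsigma}{\sum_vs_{vk}+\sum_vy_{vk}+\varsigma},$$
with $\varsigma>0$. For the loss $\mathrm{CE}$ we set $\Lambda=1$. For the loss $\mathrm{CE}+\Phi$, which need not be convex, we set $\Lambda=1+4V/(K(\varsigma+N_{\min}))$. Here $N_{\min}$ is the smallest number of voxels of a class in a training example.

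### 3.2 Hardness Weighted Sampling for Distributionally Robust Deep Learning

We study the algorithm of Fidon et al. (2022), writing momentum in the form of Ma and Yarats (2019).

**Algorithm 1.** Fix $1\le b\le n$, $\eta>0$, $0<w_{\min}\le1\le w_{\max}$, $\mu\in[0,1)$ and $\nu\in[0,1]$. Initialize the stale vector $\hat\ell_0$ to $\ell^*$ or to $\ell(\theta_0)$, and set $\bar g_0=0$. For $t=0,1,\dots$, with $\ell_t=\ell(\theta_t)$:

1. Draw a batch $I_t$ of $b$ independent indices from $p_t=\mathrm{softmax}(\beta\hat\ell_t)$.
2. For $i\in I_t$, set $w_{t,i}=\mathrm{clip}\big(e^{\beta(\ell_{t,i}-\hat\ell_{t,i})},[w_{\min},w_{\max}]\big)$.
3. Set $\hat\ell_{t+1,i}=\ell_{t,i}$ for $i\in I_t$, and keep the other entries.
4. Set $g_t=\frac1b\sum_{i\in I_t}w_{t,i}J_i(\theta_t)^\top\nabla\mathcal L_i(h_i(\theta_t))$, counting repetitions.
5. Set $\bar g_{t+1}=\mu\bar g_t+(1-\mu)g_t$ and $\theta_{t+1}=\theta_t-\eta\big((1-\nu)g_t+\nu\bar g_{t+1}\big)$.

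Taking $w_{\min}=w_{\max}=1$ switches importance sampling off. Plain SGD is $\mu=0$, heavy-ball momentum is $\nu=1$, and Nesterov momentum is $\nu=\mu$.

### 3.3 Overview of Theoretical Results

#### 3.3.1 Global Convergence for Over-parameterized Deep Neural Networks with ReLU

Our main result concerns the losses of Example 1.

**Theorem 1 (Global convergence in time linear in $\beta$).** *Let the loss be as in Example 1, let $\beta>0$ and $T\ge1$, and set*
$$\eta=\frac{1-\mu}{16\,w_{\max}\Lambda^2G^2}.$$
*Consider either of the following cases.*

*(a) The inputs are $\delta$-separated, $m\ge\mathrm{poly}(n,L,d,1/\delta,\log(T/\pi))$, and $\Gamma=VLn^3/\delta$.*

*(b) The loss is $\mathrm{CE}$ with $V=1$, the data have margin $\gamma$, $m\ge\tilde\Omega(\mathrm{poly}(L,d)\gamma^{-8})$, and $\Gamma=\gamma^{-2}$.*

*Outside an event of probability at most $4\pi$, all but*
$$\tilde O\Big(\Gamma\Big(\frac nb+\beta+\frac1\epsilon\Big)\Big)\tag{1}$$
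*of the iterates $\theta_0,\dots,\theta_{T-1}$ satisfy $F(\theta_t)-F_*\le\epsilon$. If arbitrary constants are added to the losses, the same holds with $1/(b\alpha_*)$ in place of $n/b$.*

The proof is in Appendices B and C. Taking $T$ to be twice the bound (1) shows that the width need only be polylogarithmic in $\beta$ and $1/\epsilon$. In case (b) it is also polylogarithmic in $n$.

The losses of Example 1 satisfy $\|\nabla\mathcal L_i\|\le2\Lambda\mathcal L_i$, so $\|\nabla F\|\le2\Lambda GnF$ along the trajectory. Running to accuracy $\epsilon/(2\Lambda Gn)$ therefore also meets the criterion $\|\nabla F\|\le\epsilon$ of Fidon et al. This changes the width condition by logarithmic factors only.

The same argument covers convex losses.

**Theorem 2 (Convex losses).** *Let the inputs be $\delta$-separated. Let each $\mathcal L_i$ be convex and Lipschitz, with a minimizer of norm $O(1)$. Suppose $m\ge\mathrm{poly}(n,L,d,1/\delta,\beta,1/\epsilon,\log(1/\pi))$. There are a learning rate and a horizon*
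$$T=\tilde O\Big(\frac{Ln^3}{\delta}\cdot\frac{(\beta+1/\epsilon)^2}{b\alpha_*}\Big)$$
*such that, with probability at least $1-4\pi$, at least half of the first $T$ iterates satisfy $F(\theta_t)-F_*\le\epsilon$.*

#### 3.3.2 Convergence for Arbitrary Bounded Smooth Losses

We now take the class of losses considered by Fidon et al. Importance sampling and momentum are still allowed.

**Theorem 3 (Linear dependence on $1/\alpha$).** *Let the inputs be $\delta$-separated. Let each $\mathcal L_i$ be bounded and Lipschitz, with a Lipschitz gradient. Suppose $m\ge\tilde\Omega(\mathrm{poly}(n,L,d,1/\delta)\epsilon^{-2})$. There are*
$$\eta=\tilde\Theta\Big(\frac{\delta\,\alpha}{Ln^3(1+\beta)G^2}\Big),\qquad T=\tilde O\Big(\frac{L^2n^6}{\delta^2}\cdot\frac{1+\beta}{\alpha\,\epsilon^2}\Big)$$
*such that, with probability at least $1-3\pi$, some $t<T$ satisfies $\|\nabla F(\theta_t)\|\le G\epsilon$.*

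The proof is in Appendix D. The table compares the results for $\beta\ge1$ and fixed $n,L,d,\delta,b$, up to logarithms. The first row is the earlier bound evaluated at tolerance $G\epsilon$.

| Result | Loss | Learning rate | Iterations | Guarantee |
|---|---|---|---|---|
| Fidon et al. | bounded, smooth | $\alpha^3\beta^{-2}m^{-5/2}$ | $\beta^2m^{3/2}\alpha^{-3}\epsilon^{-2}$ | $\lVert\nabla F\rVert\le G\epsilon$ |
| Theorem 3 | bounded, smooth | $\alpha\beta^{-1}m^{-1}$ | $\beta\alpha^{-1}\epsilon^{-2}$ | $\lVert\nabla F\rVert\le G\epsilon$ |
| Theorem 1 | CE, CE + Dice | $m^{-1}$ | $\beta+\epsilon^{-1}$ | $F-F_*\le\epsilon$ |

Fidon et al. state their theorem for the unscaled tolerance $\epsilon$ and a width of order $1/\epsilon$. They reach that form by applying an output-space bound at a tolerance of order $\epsilon/\sqrt m$. We do not recover it for arbitrary bounded losses, because at that tolerance we cannot confine the iterates to the region where the network estimates hold.

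#### 3.3.3 Link between the Stale and the Exact Robust Loss

The algorithm can recognize a good iterate from quantities it already has. Let $\tau=\min(\epsilon,1/\beta)/20$ and $\lambda=\log(e/\alpha_*)$. Let $M\ge1$ satisfy $\|\nabla\mathcal L_i\|\le M(\mathcal L_i-\ell_i^*+\tau)$; in Example 1 we take $M=2\Lambda$. Define the scaled path length
$$P_t=MG\sum_{s<t}\|\theta_{s+1}-\theta_s\|.$$

**Definition 3 (Phases and certified iterations).** The first phase starts at time $0$. After a phase starts at $t_0$, the next one starts at the first $t$ with $P_t-P_{t_0}>1/(4\lambda)$. For $t$ in the phase starting at $t_0$, let $O_t$ be the set of examples absent from $I_{t_0},\dots,I_{t-1}$. Iteration $t$ is *certified* if $O_t=\emptyset$ and $R(\hat\ell_t)-F_*\le2\tau$.

We prove Theorems 1 and 2 by showing that certified iterates are $\epsilon$-optimal and counting the others. One may therefore stop at the first certified iteration.

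## 4 Toy Examples: Lower Bounds

In this section $L=1$ and $\mu=0$. The learning rate is any $\eta\le1/(4mw_{\max})$, a range that contains those of Theorems 1 and 3. The proofs are in Appendix E.

### 4.1 Classification with a Class Imbalance

Take $n-1$ copies of a unit vector $x$ in class 1, and the single input $-x$ in class 2. Use the cross entropy, add a constant $\Delta\ge0$ to the losses of class 1, and let $\hat\ell_0=\ell^*$. The plain cross entropy is the case $\Delta=0$, where $\alpha_*=1/n$.

**Theorem 4 (Tightness, and comparison with uniform sampling).** *Let $n\ge100b$, $\epsilon\le1/100$ and $\beta\ge100\log(1/\alpha_*)$, and let $m$ exceed an absolute constant. With probability at least $0.9$, the data have margin $\Omega(1)$, and the first $t$ with $F(\theta_t)-F_*\le\epsilon$ is*

*(a) $\Omega\big(\frac1{b\alpha_*}+\frac\beta{\log(b\beta)}+\frac1\epsilon\big)$ for Algorithm 1;*

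*(b) $\Omega\big(n\min\{\frac1\epsilon,\frac\beta{\log n}\}\big)$ for SGD with uniform sampling, when $\Delta=0$.*

Thus (1) is tight up to logarithms at constant margin. For $\beta=1/\epsilon=n$, hardness weighted sampling needs $\tilde O(n)$ iterations, while uniform sampling needs $\tilde\Omega(n^2)$.

### 4.2 An Easy Example That Becomes Hard

For general losses, exponential time is unavoidable even when the stale vector starts exact.

**Theorem 5 (The exponent of $1/\alpha$ is optimal).** *Let $\iota\in(0,1/3)$, $n=2$ and $d=1$. There are separated inputs, two losses with values in $[0,1]$ as in Theorem 3, and constants $\epsilon_0,m_0>0$ with the following property. For all $\beta>0$ and $m\ge m_0$, with probability at least $0.9$, Algorithm 1 started from $\hat\ell_0=\ell(\theta_0)$ satisfies*
$$\|\nabla F(\theta_t)\|\ge G\epsilon_0\qquad\text{for all }t\le e^{(1-3\iota)\beta}/(100b).$$

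Here $\alpha\ge e^{-\beta}/2$, so $\Omega(\alpha^{-(1-3\iota)})$ iterations are needed.

## 5 Discussion and Conclusion

We have shown that hardness weighted sampling does not need accurate stale losses when it is used with the cross entropy, with or without a Dice term. It converges globally at a learning rate independent of $\beta$, and the costs of finding rare examples, of robustness and of accuracy add up. The sampling probability that governs the rate is the one at the optimum, $\alpha_*$. For arbitrary bounded losses, the worst-case cost is $1/\alpha$ up to polynomial factors in the upper bound and an arbitrarily small loss in the exponent of the lower bound.

Our analysis has limitations. It concerns training near initialization, with the Kullback-Leibler penalty and without data augmentation, and it says nothing about test performance. The lower bounds cover learning rates $O(1/m)$ without momentum. We have not shown that the dependence on $\Gamma$ or the width conditions are optimal.

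## Appendix A. Notations and Known Results used in the Proofs

We write $\bar\eta=\eta G^2$, and $\mathbb E_t$ for the expectation given everything before $I_t$ is drawn. Replacing $\theta$ by $G\theta$ turns $G$ into $1$ and $\eta$ into $\bar\eta$. We do so in the proofs of Appendices B and D.

The initialization is *$(D,\zeta)$-regular* if, for all $i$ and all $\theta$ with $G\|\theta-\theta_0\|\le D$,
$$\|J_i(\theta)\|\le G,\qquad\|J_i(\theta)-J_i(\theta_0)\|\le\zeta G.$$
Along a segment, $h_i$ is piecewise polynomial and $J_i$ gives its derivative at all but finitely many points. We may therefore integrate $J_i$ along segments.

**Lemma 1 (Allen-Zhu et al., 2019).** *Let $D\ge1\ge\zeta>0$ and $m\ge\tilde\Omega(\mathrm{poly}(L,d)D^2\zeta^{-6})$. With probability at least $1-\pi$, the initialization is $(D,\zeta)$-regular and $\max_i\|h_i(\theta_0)\|=O(\sqrt{\log(n/\pi)})$. If the inputs are $\delta$-separated and also $m\ge\mathrm{poly}(n,L,d,1/\delta,\log(1/\pi))$, this event can be taken to include*
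$$\Big\|\sum_iJ_i(\theta_0)^\top z_i\Big\|^2\ge n\kappa^2G^2\sum_i\|z_i\|^2\quad\text{for all }z_1,\dots,z_n\in\mathbb R^d,\qquad\kappa^2=\Theta\Big(\frac{\delta}{Ln^3}\Big).\tag{2}$$

This collects three results of that paper.

- Its bounds at initialization (Section 5, Step 1) give $\|J_i(\theta_0)\|\le G/2$ and hidden representations of norm at most $2$. The bound on $h_i(\theta_0)$ follows by Gaussian concentration.
- Its Theorem 5(a) concerns perturbations of spectral norm at most $\omega\le1/\mathrm{poly}(L,\log m)$ per layer. With probability $1-e^{-\Omega(m\omega^{2/3}L)}$, all of them change the gradient of a given output by a relative amount $\tilde O(\omega^{1/3}L^3)$. We apply it to the $nd$ outputs with $\omega=D/G$.
- Inequality (2) is the lower bound of its Theorem 3, whose proof treats arbitrary vectors $z_i$. Fidon et al. use it in the same form.

For momentum we use the usual auxiliary sequence $u_t=\theta_0-\eta\sum_{s<t}g_s$ (see Ghadimi et al., 2015).

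**Lemma 2.** *We have $\theta_t-u_t=\frac{\eta\nu\mu}{1-\mu}\bar g_t$ and $\sum_{s<t}\|\theta_{s+1}-\theta_s\|\le\eta\sum_{s<t}\|g_s\|$.*

**Proof:** Both sides of the identity vanish at $t=0$ and have increments $\eta\nu\mu(g_t-\bar g_t)$. The inequality follows from $\sum_{s<t}\|\bar g_{s+1}\|\le\sum_{s<t}\|g_s\|$. ∎

**Lemma 3.** *Let $X_t\in[0,B]$ be determined once $I_t$ is drawn. With probability at least $1-\pi$,*
$$\sum_{t<T}\mathbb E_tX_t\le2\sum_{t<T}X_t+2B\log(1/\pi).$$

**Proof:** Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\big(\sum_{t<T}(\mathbb E_tX_t/2-X_t)/B\big)$ has mean at most $1$. Apply Markov's inequality. ∎

## Appendix B. Convergence of SGD with Hardness Weighted Sampling and a Stale Loss Vector

### B.1 Assumptions

Fix the initialization. We assume that there are $A,M,D\ge1$, $\rho\in(0,1]$, $\xi>0$ and $\theta^*$ with $G\|\theta^*-\theta_0\|\le D$ such that the following hold. Here $z_i^*=h_i(\theta_0)+J_i(\theta_0)(\theta^*-\theta_0)$, and $i$ and $z$ are arbitrary.

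- **(A1)** $\|\nabla\mathcal L_i(z)\|\le\min\{A,\ M(\mathcal L_i(z)-\ell_i^*+\tau)\}$.
- **(A2)** $\langle\nabla\mathcal L_i(z),z-z_i^*\rangle\ge\mathcal L_i(z)-\ell_i^*+\rho\|\nabla\mathcal L_i(z)\|-\xi$.
- **(A3)** The initialization is $(3D,\rho/(28D))$-regular.
- **(A4)** $4\bar\eta w_{\max}A\le\min\{(1-\mu)\rho,1/M\}$ and $\bar\eta w_{\max}\xi T\le D^2$.

### B.2 Convergence theorem (general form)

**Theorem 6.** *Under (A1)–(A4), every certified $t<T$ satisfies $F(\theta_t)-F_*\le\epsilon$. With probability at least $1-3\pi$, the number of uncertified $t<T$ is at most*
$$C\Big(\frac{D^2}{\bar\eta w_{\min}\tau}+\frac{MD^2\lambda^2}{\rho\,b\alpha_*}\Big)\log\frac1\pi+C\beta\|\hat\ell_0-\ell^*\|_\infty,\tag{3}$$
*where $C$ is an absolute constant.*

### B.3 Proof of convergence

Subtract $\ell_i^*$ from $\mathcal L_i$ and from $\hat\ell_{t,i}$, keeping the same symbols. Gradients and importance weights are unchanged, and all losses become nonnegative. In these terms,
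$$p_{t,i}=\frac{q_ie^{\beta\hat\ell_{t,i}}}{Z_t},\qquad Z_t=\sum_iq_ie^{\beta\hat\ell_{t,i}}\ge1,\qquad e^{\beta(F(\theta_t)-F_*)}=\sum_iq_ie^{\beta\ell_{t,i}}.\tag{4}$$
Iteration $t$ is certified when $O_t=\emptyset$ and $\log Z_t\le2\beta\tau$. Let $\bar\ell_t=\frac1b\sum_{i\in I_t}\ell_{t,i}$ and $a_t=\mathbb E_t\bar\ell_t=\langle p_t,\ell_t\rangle$.

#### B.3.1 Bounds that hold for every sequence of batches

**Lemma 4.** *For all $t\le T$ we have $\|\theta_t-\theta_0\|\le3D$. Moreover,*
$$\sum_{t<T}\bar\ell_t\le\frac{3D^2}{2\bar\eta w_{\min}},\qquad P_T\le\frac{3MD^2}\rho,\qquad P_{t+1}-P_t\le\frac14\quad(t<T).$$

**Proof:** Suppose that $\theta_0,\dots,\theta_t$ lie in the ball, with $t<T$. Then $\|g_s\|$ and $\|\bar g_{s+1}\|$ are at most $w_{\max}A$ for $s\le t$. By (A4), this gives $P_{t+1}-P_t\le1/4$.

Let $\tilde u=u_t-\bar\eta g_t/2$. By Lemma 2 and (A4),
$$\|\tilde u-\theta_t\|\le\bar\eta w_{\max}A/(1-\mu)\le\rho/4.$$
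We can write $J_i(\theta_t)(\tilde u-\theta^*)=h_i(\theta_t)-z_i^*+e_i$, where
$$e_i=J_i(\theta_t)(\tilde u-\theta_t)+\big(J_i(\theta_t)-J_i(\theta_0)\big)(\theta_t-\theta^*)-\big[h_i(\theta_t)-h_i(\theta_0)-J_i(\theta_0)(\theta_t-\theta_0)\big].$$
By (A3), $\|e_i\|\le\rho/4+(4D+3D)\rho/(28D)=\rho/2$. Using (A2),
$$\begin{aligned}\|u_{t+1}-\theta^*\|^2-\|u_t-\theta^*\|^2&=-2\bar\eta\langle g_t,\tilde u-\theta^*\rangle\\&\le-\frac{2\bar\eta}b\sum_{i\in I_t}w_{t,i}\Big(\ell_{t,i}+\frac\rho2\|\nabla\mathcal L_i(h_i(\theta_t))\|-\xi\Big)\\&\le-2\bar\eta w_{\min}\bar\ell_t-\rho\bar\eta\|g_t\|+2\bar\eta w_{\max}\xi.\end{aligned}$$
Summing and using (A4),
$$\|u_{t+1}-\theta^*\|^2+\sum_{s\le t}\big(2\bar\eta w_{\min}\bar\ell_s+\rho\bar\eta\|g_s\|\big)\le3D^2.$$
Hence $\|\theta_{t+1}-\theta_0\|\le1/4+\sqrt3D+D\le3D$, which closes the induction. The last display at $t=T-1$ and Lemma 2 give the remaining bounds. ∎

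We record three consequences. First, (A2) and (A4) give $\ell_{t,i}\le4AD+\xi\le2D^2/\bar\eta$. By Lemma 3, with probability at least $1-\pi$,
$$\Sigma:=\sum_{t<T}a_t\le\frac{7D^2\log(1/\pi)}{\bar\eta w_{\min}}.\tag{5}$$
Second, the number $N$ of phases that start before $T$ satisfies
$$N\le1+4\lambda P_T\le13\lambda MD^2/\rho.\tag{6}$$
Third, $\log(\mathcal L_i+\tau)$ is $M$-Lipschitz by (A1), so
$$|\log(\ell_{t,i}+\tau)-\log(\ell_{s,i}+\tau)|\le P_t-P_s\qquad(s\le t\le T).\tag{7}$$

#### B.3.2 Certified iterates are nearly optimal

Let $t$ be certified, and put $r_i=\beta(\hat\ell_{t,i}+\tau)$. Then $\sum_iq_ie^{r_i}\le e^{3\beta\tau}\le e$, so $0\le r_i\le\lambda$. Every stale value was recorded in the current phase, so (7) gives
$$\beta\ell_{t,i}\le e^{1/(4\lambda)}r_i\le(1+1/\lambda)r_i.$$
Comparing derivatives shows that $e^{(1+1/\lambda)r}-1\le2e(e^r-1)$ on $[0,\lambda]$. By (4) and Bernoulli's inequality,
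$$e^{\beta(F(\theta_t)-F_*)}\le1+2e(e^{3\beta\tau}-1)\le e^{6e\beta\tau}.$$
Since $6e\tau\le\epsilon$, the first claim of Theorem 6 follows.

#### B.3.3 Three types of uncertified iterations

**Lemma 5.** *Let $E$ be a set of examples whose stale values at time $t$ were recorded at iterations $s$ with $P_t-P_s\le1/2$. If $p_t(E)\ge1/2$, then $\log Z_t\le1+4\beta a_t$. If $E$ contains every example, then $\log Z_t\le\beta(2a_t+\tau)$.*

**Proof:** By (7), $\hat\ell_{t,i}\le2\ell_{t,i}+\tau$ on $E$. Let $p'$ be $p_t$ conditioned on $E$. Then
$$\log\big(p_t(E)Z_t\big)=\beta\langle p',\hat\ell_t\rangle-D_{\rm KL}(p'\|q)\le\beta\Big(\frac{2a_t}{p_t(E)}+\tau\Big).$$
Both claims follow, since $\log2+\beta\tau\le1$. ∎

Every uncertified iteration is of at least one of the following types.

1. $a_t\ge\tau/2$.
2. $O_t\ne\emptyset$ and $Z_t\le e^2$.
3. $p_t(O_t)\ge1/2$.

To see this, apply Lemma 5 to the complement of $O_t$. If $O_t=\emptyset$, then $2\beta\tau<\log Z_t\le\beta(2a_t+\tau)$, so $t$ has type 1. If $O_t\neq\emptyset$ and $t$ has neither type 2 nor type 3, then $2<1+4\beta a_t$, so again $t$ has type 1.

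#### B.3.4 Counting the iterations of each type

Given the past, example $i$ belongs to $I_t$ with probability at least $\frac12\min(1,bp_{t,i})$.

**Type 1.** There are at most $2\Sigma/\tau$ such iterations.

**Type 2.** Let $X_t$ be the fraction of $O_t$ drawn at iteration $t$, with $X_t=0$ if $O_t$ is empty. Drawn examples leave $O_t$, so the sum of $X_t$ over a phase is at most $\sum_{j\le n}1/j\le\lambda$.

At an iteration of type 2, every $p_{t,i}$ is at least $\alpha_*/e^2$. As $b\alpha_*\le1$, we get $\mathbb E_tX_t\ge b\alpha_*/15$. By Lemma 3, with probability at least $1-\pi$, the number of these iterations is at most
$$\frac{30}{b\alpha_*}\big(N\lambda+\log(1/\pi)\big).\tag{8}$$

**Type 3.** Let $Y_t\in[0,2]$ be the sum of $p_{t,i}+1/b$ over the distinct $i\in O_t$ drawn at iteration $t$. At an iteration of type 3,
$$\mathbb E_tY_t\ge\frac12\sum_{i\in O_t}\min(1,bp_{t,i})\Big(p_{t,i}+\frac1b\Big)\ge\frac12p_t(O_t)\ge\frac14.$$

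We now bound $\sum_tY_t$. The terms $1/b$ contribute at most $n/b$ per phase. For the other terms, let $S_t=\sum_{i\in O_t}q_ie^{\beta\hat\ell_{t,i}}$, and let $S_t'$ be the same sum over $O_t\setminus I_t$. Since $Z_t\ge(1+S_t)/2$, their contribution to $Y_t$ is
$$\frac{S_t-S_t'}{Z_t}\le2\log\frac{1+S_t}{1+S_t'}.$$
Within a phase $S_t=S_{t-1}'$, so these logarithms telescope.

When a phase starts at $t\ge1$, we have $S_t=Z_t$, and we claim that
$$\log\frac{1+Z_t}{1+S_{t-1}'}\le2+4\beta a_t.\tag{9}$$
If $S_{t-1}'\ge Z_t/2$, the left side is at most $\log2$. Otherwise, the examples drawn during the previous phase carry at least half of $p_t$. Their stale values were recorded at iterations $s$ with $P_t-P_s\le1/(4\lambda)+1/4\le1/2$. Lemma 5 then bounds the left side by $\log(2Z_t)\le2+4\beta a_t$. This proves (9).

Finally, $\log(1+S_0)\le1+\beta\|\hat\ell_0\|_\infty$. Therefore
$$\sum_{t<T}Y_t\le\frac{Nn}b+2\big(\beta\|\hat\ell_0\|_\infty+2N+4\beta\Sigma\big).$$
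By Lemma 3, with probability at least $1-\pi$, there are at most $8\sum_{t<T}Y_t+16\log(1/\pi)$ iterations of type 3.

We add the three counts and substitute (5) and (6). Since $\beta\le1/\tau$ and $1\le n/b\le1/(b\alpha_*)$, this gives (3). ∎

## Appendix C. Proofs of Theorems 1 and 2: Global Convergence

Under (2), the stacked matrix of the $J_i(\theta_0)$ is onto, with smallest singular value at least $\sqrt n\kappa G$. Any targets $z_i^*$ are therefore realized by some $\theta^*$ with
$$G\|\theta^*-\theta_0\|\le\max_i\|z_i^*-h_i(\theta_0)\|/\kappa.\tag{10}$$

### C.1 Cross entropy and Dice loss

Added constants do not affect (A1) or (A2), so we omit them, as well as the index $i$. Let
$$\mathcal E=\frac1V\sum_v\big(1-\langle s_v,y_v\rangle\big)\le\min(1,\mathrm{CE}).$$
For the plain cross entropy, take $\Phi=0$ below.

The $k$-th ratio in $\Phi$ lies in $[0,1]$. Call it $\varrho_k$, and call its denominator $\mathcal D_k$. Then
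$$\Phi_{vk}:=\frac{\partial\Phi}{\partial s_{vk}}=\frac{\varrho_k-2y_{vk}}{K\mathcal D_k}.$$
This is nonpositive for the true class and nonnegative for the others, and $|\Phi_{vk}|\le(\Lambda-1)/(2V)$. Since $\Phi$ vanishes at $s=y$, we get $0\le\Phi\le(\Lambda-1)\mathcal E$. In particular $\inf\mathcal L=0$.

With $\bar\Phi_v=\sum_ks_{vk}\Phi_{vk}$,
$$\frac{\partial\mathcal L}{\partial z_{vk}}=\frac{s_{vk}-y_{vk}}V+s_{vk}(\Phi_{vk}-\bar\Phi_v).$$
These derivatives sum to zero over $k$. For a wrong class, their absolute value is at most $\Lambda s_{vk}/V$. For the true class, the second term is nonpositive. Hence
$$\|\nabla\mathcal L\|\le2\Lambda\mathcal E,\qquad-\langle\nabla\mathcal L,y\rangle\ge\mathcal E.$$
The first inequality gives (A1) with $A=M=2\Lambda$.

Because the derivatives sum to zero, we may replace $z_{vk}$ by $\log s_{vk}$ in $\langle\nabla\mathcal L,z\rangle$. Writing $\mathrm{Ent}$ for the Shannon entropy,
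$$\langle\nabla\mathcal L,z\rangle\ge\mathrm{CE}-\frac\Lambda V\sum_v\mathrm{Ent}(s_v).$$
The Gibbs variational inequality gives $\mathrm{Ent}(s_v)\le r(1-\langle s_v,y_v\rangle)+Ke^{-r}$ for every $r\ge0$. Take $r=\log(\Lambda KT)$. If $z^*$ satisfies
$$-\langle\nabla\mathcal L(z),z^*\rangle\ge\Lambda(r+3)\mathcal E\quad\text{for all }z,\tag{11}$$
then
$$\langle\nabla\mathcal L,z-z^*\rangle\ge\mathrm{CE}+3\Lambda\mathcal E-1/T\ge\mathcal L+\|\nabla\mathcal L\|-1/T.$$
This is (A2) with $\rho=1$ and $\xi=1/T$.

In case (a), $z_i^*=\Lambda(r+3)y_i$ satisfies (11). By (10) and Lemma 1, we can take $D^2=\tilde O(V/\kappa^2)=\tilde O(\Gamma)$.

In case (b), take $\theta^*=\theta_0+DU/G$, with $D=\tilde O(1/\gamma)$ so large that $\gamma D\ge r+3+2\max_i\|h_i(\theta_0)\|$ on the event of Lemma 1. The true coordinate of $z_i^*$ then exceeds every other by at least $r+3$. Since $\nabla\mathcal L=s-y$, this gives (11).

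In both cases, (A3) follows from Lemma 1 once $m\ge\tilde\Omega(\mathrm{poly}(L,d)D^8)$, and the stated $\eta$ satisfies (A4). Also $\|\hat\ell_0-\ell^*\|_\infty\le1+\log K+2\max_i\|h_i(\theta_0)\|$. Thus (3) gives Theorem 1. ∎

### C.2 Convex losses

Let $A\ge1$ be a Lipschitz constant and let $z_i^*$ be the minimizers. By (10), we can take $D=\tilde O(1/\kappa)$. For small constants $c_2\ll c_1$, set
$$\xi=\frac{c_1\tau}{\log(1/\pi)},\quad\rho=\frac\xi A,\quad M=\frac A\tau,\quad\bar\eta=\frac{c_2\tau b\alpha_*}{\lambda^2\log(1/\pi)},\quad T=\Big\lfloor\frac{D^2}{\bar\eta w_{\max}\xi}\Big\rfloor.$$
Then (A1) and (A4) hold, and Lemma 1 gives (A3).

For $\|z'-z_i^*\|\le\rho$, convexity gives
$$\ell_i^*+\xi\ge\mathcal L_i(z')\ge\mathcal L_i(z)+\langle\nabla\mathcal L_i(z),z'-z\rangle.$$
Maximizing over $z'$ gives (A2). Since $\|\hat\ell_0-\ell^*\|_\infty\le AD$, the three terms of (3) are $O(c_1T)$, $O(c_2T)$ and $O(c_1T)$. Their sum is at most $T/2$ when the constants are small. ∎

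## Appendix D. Proof of Theorem 3: Bounded Smooth Losses

Let $\psi_t=\sum_i\bar p_{t,i}\|\nabla\mathcal L_i(h_i(\theta_t))\|$, where $\bar p_t=\mathrm{softmax}(\beta\ell_t)$. For a small constant $c$ and a large constant $C$, set
$$\sigma=c\kappa^2,\quad k=\Big\lceil\frac{\log(nT/\pi)}\alpha\Big\rceil,\quad\bar\eta=\frac\sigma{(1+\beta)k},\quad Q=\frac C{\kappa^2},\quad j=\Big\lceil\log_2\frac1\pi\Big\rceil,\quad D=2+\frac{3Qj}\epsilon.$$
Choose $T>k+3Qj/(\bar\eta\epsilon^2)$. Since $k$ is logarithmic in $T$, this is possible with $T$ of the stated order. By Lemma 1, with probability at least $1-\pi$, the initialization is $(D,\sigma)$-regular and satisfies (2). We condition on it.

Let $t^*$ be the first $t\ge k$ at which one of the following holds:

1. $\psi_t\le\epsilon$;
2. some example is absent from $I_{t-k},\dots,I_{t-1}$;
3. $\bar\eta\sum_{s<t}\|g_s\|>D-1$;
4. $t=T$.

The second event occurs by time $T$ with probability at most $nT(1-\alpha)^k\le\pi$. The $g_s$ are bounded in the regular ball, so the first $k$ iterations contribute at most $1$ to the sum in the third event.

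**One step.** Fix $k\le t<t^*$. By Lemma 2, the points $\theta_0,\dots,\theta_t,u_t,u_{t+1}$ lie in the regular ball. By (2), $\kappa\psi_t/2\le\|\nabla F(\theta_t)\|\le\psi_t$.

Every stale value is at most $k$ iterations old, so $\beta\|\hat\ell_t-\ell_t\|_\infty=O(\beta\bar\eta k)=O(\sigma)$. Thus $p_{t,i}=(1+O(\sigma))\bar p_{t,i}$ and $w_{t,i}=1+O(\sigma)$. Using also $\bar p_{t,i}\ge\alpha$,
$$\|\mathbb E_tg_t-\nabla F(\theta_t)\|=O(\sigma\psi_t),\qquad\mathbb E_t\|g_t\|\le2\psi_t,\qquad\mathbb E_t\|g_t\|^2\le2\psi_t^2/\alpha.\tag{12}$$

For $\theta'\in[u_t,u_{t+1}]$, Lemma 2 gives $\|\theta'-\theta_t\|=O(\bar\eta(\|g_t\|+\|\bar g_t\|))$, which is $O(\sigma/\beta)$. Between $\theta_t$ and $\theta'$, each $\bar p_i$ therefore changes by a factor $1+O(\sigma)$. Each $J_i$ changes by at most $2\sigma$, and each $\nabla\mathcal L_i(h_i)$ by $O(\|\theta'-\theta_t\|)$. Hence
$$\|\nabla F(\theta')-\nabla F(\theta_t)\|=O(\sigma\psi_t+\|\theta'-\theta_t\|).$$
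Integrating along the segment,
$$F(u_{t+1})-F(u_t)\le-\bar\eta\langle\nabla F(\theta_t),g_t\rangle+O\big(\bar\eta\sigma\psi_t\|g_t\|+\bar\eta^2\|g_t\|^2+\bar\eta^2\|\bar g_t\|^2\big).$$

Let $\Psi_t=F(u_t)+C_1\bar\eta^2\|\bar g_t\|^2$. Since $\|\bar g_{t+1}\|^2\le\mu\|\bar g_t\|^2+(1-\mu)\|g_t\|^2$, a large constant $C_1$ cancels the last error term. By (12) and $\bar\eta\le\sigma\alpha$,
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\bar\eta\big(\kappa^2/4-O(\sigma)\big)\psi_t^2\le\Psi_t-\bar\eta\kappa^2\psi_t^2/8.\tag{13}$$

**Conclusion.** Let $X_t=\bar\eta(\epsilon^2+\epsilon\|g_t\|)$ for $k\le t<t^*$, and $X_t=0$ otherwise. In that range $\psi_t>\epsilon$, so $\mathbb E_tX_t\le3\bar\eta\psi_t^2$. Up to time $t^*$, $|\Psi_t|$ is bounded by a constant. By (13), the expected sum of the remaining $X_t$ is at most $Q$, conditionally on any history. Also $X_t\le Q$.

By Markov's inequality, the remaining sum exceeds $2Q$ with conditional probability at most $1/2$. Restarting each time it does gives
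$$\Pr\Big(\sum_tX_t>3Qj\Big)\le2^{-j}\le\pi.$$
Outside this event, $t^*<T$ and $\bar\eta\sum_{s<t^*}\|g_s\|\le1+3Qj/\epsilon=D-1$. If the second event does not occur either, the first holds at $t^*$. Then $\|\nabla F(\theta_{t^*})\|\le\epsilon$, which is $G\epsilon$ in the original scale. ∎

## Appendix E. Proofs of Theorems 4 and 5: Lower Bounds

### E.1 Proof of Theorem 4

Let $\varphi_\pm=\mathrm{ReLU}(\pm W_0x)$. These two vectors are orthogonal. The difference of the logits at $\pm x$ is $f_\pm=o^\top\mathrm{ReLU}(W_1\varphi_\pm)$, with $o\sim\mathcal N(0,I_m)$. The rows of $\nabla_{W_1}f_\pm$ are multiples of $\varphi_\pm$, so a gradient step on one class leaves the output on the other class unchanged.

As $m\to\infty$, we have $\|\varphi_\pm\|\to1$, $\|o\|^2/m\to1$ and $\|\nabla f_\pm(\theta_0)\|^2/m\to1/2$ in probability. Each $f_\pm(\theta_0)$ tends in law to $\mathcal N(0,1)$. For large $m$, with probability at least $0.99$, both $f_\pm$ are therefore globally $2\sqrt m$-Lipschitz and satisfy $|f_\pm(\theta_0)|\le3$ and $\|\nabla f_\pm(\theta_0)\|\ge\sqrt m/2$. The two gradients are orthogonal, so the margin is $\Omega(1)$.

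We use the shifted losses of (4). The derivative of the logistic loss $\ell$ is at most $\min(1,\ell)$ in absolute value, and in particular $\log\ell$ is $1$-Lipschitz. Let $\phi_{t,i}$ be the fraction of $I_t$ in the class of example $i$. The logit difference of that class moves by at most $\phi_{t,i}\min(1,\ell_{t,i})$. Since $e^r\le1+2r$ on $[0,1]$,
$$\frac1{\ell_{t+1,i}}\le\frac1{\ell_{t,i}}+2\phi_{t,i},\qquad\frac1{\ell_{0,i}}\le\frac1{\log(1+e^{-3})}\le21.\tag{14}$$
Thus $\ell_{t,i}\ge1/(21+2t)$ for all $i$. Let example $n$ be the rare one. By (4),
$$F(\theta_t)-F_*\ge\max\Big\{\frac1{21+2t},\ \ell_{t,n}-\frac{\log(1/\alpha_*)}\beta\Big\}.\tag{15}$$

**(a)** By (15), accuracy $\epsilon$ requires $t\ge(1/\epsilon-21)/2$. It also requires that example $n$ has been drawn, since $1/21-1/100>\epsilon$.

Until that draw, $\hat\ell_{t,n}=0$ and $p_{t,n}\le\alpha_*$. So the draw occurs in the first $\lfloor1/(100b\alpha_*)\rfloor\ge1$ iterations with probability at most $0.01$.

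For $t\ge1$, until that draw, some example $i$ with $q_i\ge q_n$ has stale value at least $1/(21+2t)$. Hence $p_{t,n}\le e^{-\beta/(21+2t)}$. So the first draw occurs at some $t\ge1$ with $21+2t\le\beta/\log(100b\beta)$ with probability at most $0.01$. The maximum of the three resulting lower bounds has the stated order.

**(b)** Let $\epsilon'=\epsilon+\log(n)/\beta\le1/50$. By (15), accuracy $\epsilon$ requires $\ell_{t,n}\le\epsilon'$. By (14), this requires $\sum_{s<t}\phi_{s,n}\ge1/(4\epsilon')$. Under uniform sampling, this sum is nondecreasing with mean $t/n$. By Markov's inequality, it reaches that level by time $n/(400\epsilon')$ with probability at most $0.01$. ∎

### E.2 Proof of Theorem 5

Take the inputs $(\pm1/\sqrt2,1/\sqrt2)$. With $\varphi_j=\mathrm{ReLU}(W_0x_j)$ and $o=W_2^\top$,
$$\langle J_j,J_{j'}\rangle=\langle\varphi_j,\varphi_{j'}\rangle\sum_ko_k^2\,\mathbf 1\{(W_1\varphi_j)_k\ge0,\ (W_1\varphi_{j'})_k\ge0\}.$$
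By the law of large numbers, at initialization this is $\frac m2(1+o(1))$ for $j=j'$ and $\frac m2(\chi+o(1))$ for $j\ne j'$. Here $\chi\in(0,1)$ is an absolute constant. By Lemma 1, the same estimates hold uniformly when the two Jacobians are evaluated anywhere in the ball of radius $D/G$, for any fixed $D$. For large $m$, with probability at least $0.99$, these estimates hold together with $|h_j(\theta_0)|\le3$.

Set $z_0=3+\log(1/\iota)$ and $z_1=1+(2z_0+7)/\chi$, and define
$$\mathcal L_1(z)=1-\iota-\frac\iota{1+(z-z_1)^2},\qquad\mathcal L_2(z)=\frac1{1+e^{z_0-z}}.$$
Then $\hat\ell_{0,2}\le\iota$, while $\hat\ell_{t,1}\ge1-2\iota$ at all times. Until example 2 is drawn, $p_{t,2}\le e^{-(1-3\iota)\beta}$. With probability at least $0.99$, it is not drawn within the stated horizon. Assume this.

Take $D$ to be a large multiple of $z_1+3$. Suppose $h_1(\theta_t)\le z_1$, and put
$$\omega_t=\tfrac m2\,\eta\, w_{t,1}|\mathcal L_1'(h_1(\theta_t))|\le\min\{1,(z_1-h_1(\theta_t))/4\}.$$
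Inside the ball, the step has length $O(\omega_t/G)$. It increases $h_1$ by $(1+o(1))\omega_t$ and $h_2$ by $(\chi+o(1))\omega_t$. By induction, $h_1$ stays in $[-3,z_1]$, the sum of the $\omega_t$ is at most $2(z_1+3)$, and the iterates stay in the ball. It follows that $|h_2-\chi h_1|\le7$ throughout.

There are now two cases.

- If $\bar p_2\ge1/2$, then $\bar p_2|\mathcal L_2'(h_2)|$ is bounded below, because $h_2$ stays in a fixed compact interval.
- Otherwise $\mathcal L_2(h_2)<\mathcal L_1(h_1)<1-\iota$. This forces $h_2<2z_0$, and hence $h_1\in[-3,z_1-1]$. So $\bar p_1|\mathcal L_1'(h_1)|$ is bounded below.

Both bounds depend only on $\iota$. The Gram matrix of $J_1,J_2$ has smallest eigenvalue $\frac m2(1-\chi+o(1))=\Omega(G^2)$. Hence $\|\nabla F(\theta_t)\|\ge G\epsilon_0$ for some $\epsilon_0>0$ depending only on $\iota$. ∎
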